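\documentclass[11pt]{article}

\usepackage{bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{typearea}
\typearea{12}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Maximal Wasserstein Information of Convex Shapes\\ under Affine Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an affine deformation model with an elliptical shape, the Wasserstein information is determined by the covariance matrix.
Every other shape carries additional information, which concerns its orientation.
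We ask how large this information can be for a convex shape in the plane.
We prove that, at every parameter value, it is at most $2/5$ of the mean squared velocity of the rotation, with equality only for the equilateral triangle.
The bound extends to all decreasing waveforms with homothetic convex contours, and it gives a sharp limit on the robustness of orientation estimates against additive noise.
In terms of elasticity, the result is a sharp reverse form of Nicolai's inequality of 1924: the torsional rigidity of a convex domain with principal moments of inertia $I_1,I_2$ is at least $\frac{12}{5}I_1I_2/(I_1+I_2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the probability distributions on $\mathbb{R}^2$ that are obtained from a fixed shape by affine maps.
They form the affine deformation model of \citet{AM},
\begin{equation}\label{model}
 p(\bx,\bm{\theta})=|\det\Lambda|\,f(\Lambda(\bx-\bmu)),\qquad \bm{\theta}=(\bmu,\Lambda).
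\end{equation}
Here $\Lambda$ is a non-singular matrix, and the waveform $f$ is a probability density with mean zero and identity covariance.
The mean of $p$ is $\bmu$ and its covariance is $\Sigma=(\Lambda^{\top}\Lambda)^{-1}$.
The pair $(\bmu,\Sigma)$ accounts for five of the six parameters.
The sixth is the angle by which the waveform is turned before it is deformed, and we call it the orientation.

\citet{LZ} introduced the Wasserstein score ($W$-score), the Wasserstein information ($W$-information), and a Cram\'er--Rao inequality in which the inverse of the $W$-information bounds the mean squared gradient of an estimator from below.
\citet{AM} related this bound to robustness against additive noise.
They also proved that the $W$-scores of \eqref{model} are quadratic when $f$ is spherically symmetric.
The $W$-information is then the Bures--Wasserstein metric \citep{Gelbrich,Takatsu}, whatever the radial profile of $f$.
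Later work has studied when the bound is attained \citep{NM,GJS}, how it trades off against the variance \citep{JYGS}, and the geometry of univariate models with a shape parameter \citep{FNM}.

A spherically symmetric waveform has no orientation, and so it has the least possible $W$-information.
We ask the opposite question: \emph{which convex shape has the most $W$-information, and how much does it have?}

The question has a natural normalization.
When the waveform turns with unit angular velocity, the sample points move with mean squared velocity $\tr\Sigma$.
Optimal transport produces the same change of distribution at a fraction $\kappa(p)\in[0,1]$ of this cost.
The waveform enters the $W$-information matrix only through the number $\kappa(p)$, which can be arbitrarily close to one for non-convex shapes.
Our main result is that
\begin{equation}\label{main}
 \kappa(p)\le\frac25
\end{equation}
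whenever $p$ is uniform on a convex set, with equality only for the equilateral triangle.
The same bound holds for the waveforms $g(\|\bz\|_K)$, where $g$ is non-increasing and $\|\cdot\|_K$ is any norm, symmetric or not.

For a uniform distribution, the infinitesimal optimal transport is the irrotational flow in a rotating vessel \citep{Lamb}, which is classically equivalent to Saint-Venant's torsion problem.
Let $T(K)$ be the torsional rigidity of a convex domain $K$, and let $I_1,I_2$ be its principal moments of inertia about the centroid.
Then $0\le\kappa\le2/5$ reads
\begin{equation}\label{twosided}
 \frac{12}{5}\,\frac{I_1I_2}{I_1+I_2}\ \le\ T(K)\ \le\ 4\,\frac{I_1I_2}{I_1+I_2}.
\end{equation}
The upper bound, attained by ellipses, is due to \citet{Nicolai}.
See \citet{DW} for the variational approach, \citet{Avkhadiev} for higher dimensions, and \citet{KS} for refinements of it by higher moments.
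The sharp lower bounds for convex domains that we know of use the inradius, the perimeter or the distance to the boundary \citep{PS,CFG,Perelmuter}.
For example, the inequality $T(K)\ge|K|\rho^2/2$ for the inradius $\rho$ \citep{PS}, combined with $\rho^2\ge2\lambda_{\min}(\Sigma)$ \citep{KLS}, gives $\kappa\le3/4$ in general and $\kappa\le1/2$ when $\Sigma$ is scalar.
To our knowledge, the lower bound in \eqref{twosided} is new, even when $I_1=I_2$.

For the proof, we take an extremal shape and move each of its supporting lines inward at a speed inversely proportional to its distance from the centroid.
Extremality then bounds the torsional rigidity from below in terms of two explicit boundary integrals.
We estimate both integrals sharply by counting sign changes.

The rest of the paper proceeds as follows.
Section~\ref{sec:info} computes the $W$-information for a general waveform in terms of $\kappa$.
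Section~\ref{sec:torsion} expresses $\kappa$ by the torsional rigidity and shows that an extremal shape exists.
Section~\ref{sec:moment} proves the two integral inequalities, and Section~\ref{sec:extremal} proves \eqref{twosided}.
In Section~\ref{sec:robust}, we return to general waveforms and derive the statistical consequences.
Section~\ref{sec:conc} lists some open problems.
A limit formula for thin boundary layers is proved in the Appendix.

\section{Wasserstein information of the affine deformation model}\label{sec:info}

Since our densities may be discontinuous, we define the $W$-score in weak form.
Let $p$ be a density with finite second moments.
Let $\mathcal{G}_p$ be the closure of $\{\nabla\psi:\psi\in C_c^{\infty}(\mathbb{R}^2)\}$ in $L^2(p;\mathbb{R}^2)$, and let $\Pi_p$ be the orthogonal projection onto $\mathcal{G}_p$.
By truncation and mollification, $\mathcal{G}_p$ contains $\nabla\psi$ for every $C^1$ function $\psi$ whose gradient grows at most linearly.

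A tangent vector $\dot{\bm{\theta}}=(\dot{\bmu},\dot\Lambda)$ moves the point $\bx=\bmu+\Lambda^{-1}\bz$ with velocity
\[
 \bm{\xi}(\bx)=\dot{\bmu}-\Lambda^{-1}\dot\Lambda(\bx-\bmu).
\]
The equation $\nabla\cdot(p\nabla S)=-\dot p$ for the $W$-score $S$ \citep{LZ} means that $\E[\nabla S^{\top}\nabla\psi]=\E[\bm{\xi}^{\top}\nabla\psi]$ for all test functions $\psi$.
Its solution in $\mathcal{G}_p$ is $\nabla S=\Pi_p\bm{\xi}$, and the $W$-information is the quadratic form
\[
 G_W(\dot{\bm{\theta}})=\E\|\Pi_p\bm{\xi}\|^2 .
\]

Let $J$ be the rotation by $\pi/2$, so that $J\bx=(-x_2,x_1)^{\top}$.
Turning the waveform by an angle $\alpha$ replaces $\Lambda$ by $e^{-\alpha J}\Lambda$ and preserves $\bmu$ and $\Sigma$.
We denote the resulting density by $p_\alpha$.
The velocity field of this motion is
\begin{equation}\label{spin}
 \br(\bx)=\Lambda^{-1}J\Lambda(\bx-\bmu)=(\det\Lambda)^{-1}J\Sigma^{-1}(\bx-\bmu),
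\end{equation}
where we used $\Lambda J\Lambda^{\top}=(\det\Lambda)J$.
The skew-symmetric part of $J\Sigma^{-1}$ is $\frac12\tr(\Sigma^{-1})J$, which is not zero.
Hence every $\bm{\xi}$ has a unique decomposition
\begin{equation}\label{decomp}
 \bm{\xi}(\bx)=\dot{\bmu}+A(\bx-\bmu)+\omega\,\br(\bx),\qquad A=A^{\top},\quad\omega\in\mathbb{R},
\end{equation}
and $\dot\Sigma=A\Sigma+\Sigma A$.
Define
\begin{equation}\label{kappa}
 \tau(p)=\inf_{\psi\in C_c^{\infty}}\E\|J\bx-\nabla\psi\|^2,\qquad
 \kappa(p)=1-\frac14\,\tau(p)\tr(\Sigma^{-1}).
\end{equation}

\begin{proposition}\label{prop:info}
For every waveform $f$,
\[
 G_W(\dot{\bm{\theta}})=\|\dot{\bmu}\|^2+\tr(A\Sigma A)+\kappa(p)\,\omega^2\tr\Sigma .
\]
Moreover, $0\le\kappa(p)\le1$, and $\kappa(p)=0$ if and only if $f$ is spherically symmetric.
\end{proposition}

\begin{proof}
The field $\dot{\bmu}+A(\bx-\bmu)$ belongs to $\mathcal{G}_p$, and its squared norm is $\|\dot{\bmu}\|^2+\tr(A\Sigma A)$.
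It is orthogonal to $\br$ because $\E[\br]=0$ and $\tr(AJ)=0$.
Therefore it is also orthogonal to $\Pi_p\br$.
From \eqref{spin},
\[
 \E\|\br\|^2=\det\Sigma\cdot\tr(\Sigma^{-1})=\tr\Sigma .
\]
Also, $\br$ differs from $cJ\bx$ by an element of $\mathcal{G}_p$, where $c=\frac12(\det\Lambda)^{-1}\tr(\Sigma^{-1})$.
Since $c^2=\frac14\tr\Sigma\cdot\tr(\Sigma^{-1})$, we obtain
\[
 \E\|\Pi_p\br\|^2=\tr\Sigma-c^2\tau(p)=\kappa(p)\tr\Sigma .
\]
This proves the formula and $0\le\kappa\le1$.
Finally, $\Pi_p\br=0$ if and only if $\int f(\bz)(J\bz)^{\top}\nabla\varphi(\bz)\dd\bz=0$ for every test function $\varphi$, which means that $f$ is invariant under rotations.
\end{proof}

The first two terms are the Bures--Wasserstein metric.
We call $\kappa(p)$ the orientation information of $p$.
Note that it depends on $\Lambda$ as well as on $f$.

\section{Torsional rigidity}\label{sec:torsion}

A convex body is a compact convex set $K\subset\mathbb{R}^2$ with non-empty interior.
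We write $|K|$ for its area, $p_K$ for the uniform density on it, and $\E_K$ and $\Sigma_K$ for the expectation and covariance under $p_K$.
We call $K$ standard if $\E_K[\bx]=0$ and $\Sigma_K=I$.
The principal moments of inertia $I_1,I_2$ are the eigenvalues of $|K|\Sigma_K$.

For a non-zero positive semidefinite matrix $Q$, put
\begin{align}
 T(K,Q)&=\sup_{\zeta\in C_c^{\infty}({\rm int}\,K)}\int_K\left(4\zeta-\nabla\zeta^{\top}Q\nabla\zeta\right)\dd\bx,\label{T}\\
 R(K,Q)&=\frac{T(K,Q)}{4|K|}\tr(Q\Sigma_K^{-1}).\label{R}
\end{align}
The supremum is unchanged if it is taken over $H_0^1$.
The number $T(K)=T(K,I)$ is the torsional rigidity.
It equals $\int_K\|\nabla u\|^2=2\int_Ku$, where $u\in H^1_0$ solves $\Delta u=-2$.
A change of variables shows that
\begin{equation}\label{invariance}
 R(LK+\bm{b},\lambda LQL^{\top})=R(K,Q)
\end{equation}
for every non-singular $L$, every vector $\bm{b}$ and every $\lambda>0$.
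Thus $Q$ records the affine deformation, and singular $Q$ correspond to infinitely thin shapes.

The next lemma is the classical duality between the stress function and the warping function \citep{DW}.

\begin{lemma}\label{lem:torsion}
For a convex body $K$, we have $\Pi_{p_K}(J\bx)=J(\bx+\nabla u)$ and $\tau(p_K)=T(K)/|K|$.
Consequently,
\[
 1-\kappa(p_K)=R(K,I)=T(K)\,\frac{I_1+I_2}{4I_1I_2}.
\]
\end{lemma}

\begin{proof}
The field $J(\bx+\nabla u)$ is square integrable, and its curl is $2+\Delta u=0$.
Since $K$ is convex, it is the gradient of an $H^1$ function and so belongs to $\mathcal{G}_{p_K}$.
The remainder $-J\nabla u$ is orthogonal to all gradients, because $u\in H_0^1$.
Its mean square is $T(K)/|K|$.
\end{proof}

We need a substitute for $\nabla u$ that is also available for singular $Q$.

\begin{lemma}\label{lem:dual}
Let $\tr Q=2$. Then $T(K,Q)$ is finite, and there is $\bv\in L^2(K;\mathbb{R}^2)$ such that
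\begin{align}
 \int_K\bv^{\top}Q^{1/2}\nabla\zeta\dd\bx&=2\int_K\zeta\dd\bx\qquad\text{for all }\zeta\in H_0^1,\label{va}\\
 \int_K\bv^{\top}Q^{1/2}\bx\dd\bx&=-T(K,Q),\label{vb}\\
 \int_{K\setminus K'}\|\bv\|^2\dd\bx&\le T(K,Q)-T(K',Q)\qquad\text{for all convex bodies }K'\subset K.\label{vc}
\end{align}
\end{lemma}

\begin{proof}
Let $\bv$ be the orthogonal projection of $-Q^{1/2}\bx$ onto the closure of $\{Q^{1/2}\nabla\zeta:\zeta\in H_0^1\}$ in $L^2(K;\mathbb{R}^2)$.
Integration by parts gives $-\int_K\bx^{\top}Q\nabla\zeta=2\int_K\zeta$, and \eqref{va} follows.
Hence the integral in \eqref{T} equals
\begin{equation}\label{square}
 \int_K\left(2\bv^{\top}Q^{1/2}\nabla\zeta-\|Q^{1/2}\nabla\zeta\|^2\right)\dd\bx .
\end{equation}
Its supremum is $\int_K\|\bv\|^2=-\int_K\bv^{\top}Q^{1/2}\bx$, which proves \eqref{vb}.
If $\zeta$ is supported in $K'$, then \eqref{square} is at most $\int_{K'}\|\bv\|^2$.
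This proves \eqref{vc}.
\end{proof}

\begin{lemma}\label{lem:exist}
The function $R$ attains its minimum over all pairs $(K,Q)$.
\end{lemma}

\begin{proof}
Let $B$ be the unit disk.
By John's theorem and \eqref{invariance}, it suffices to consider pairs with $B\subset K\subset2B$ and $\tr Q=2$.
By the Blaschke selection theorem, they form a compact set when $K$ is given the Hausdorff metric.
On this set, $\tr(Q\Sigma_K^{-1})/|K|$ is positive and continuous.
If $(K_j,Q_j)\to(K,Q)$, then every compact subset of ${\rm int}\,K$ lies in ${\rm int}\,K_j$ for large $j$.
Thus \eqref{T} gives $\liminf T(K_j,Q_j)\ge T(K,Q)$, and $R$ is lower semicontinuous.
\end{proof}

We close this section with the triangle.
If a real or complex linear function $\ell$ takes the values $a,b,c$ at the vertices of a triangle, then the mean of $\ell^k$ over the triangle is $\frac{2}{(k+1)(k+2)}\sum_{i+j+l=k}a^ib^jc^l$.
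When $a+b+c=0$, this gives
\begin{equation}\label{trimoment}
 \E[\ell^2]=\frac{a^2+b^2+c^2}{12},\qquad \E[\ell^3]=\frac{abc}{10},\qquad \E[\ell^4]=\frac{12}{5}\left(\E[\ell^2]\right)^2 .
\end{equation}
Write $X=x_1+{\rm i}x_2$.
Let $K_0$ be the equilateral triangle with centroid $0$ and a vertex at $X=2\sqrt2$.
It is standard by \eqref{trimoment} and its threefold symmetry.

\begin{lemma}\label{lem:triangle}
Let $\tr Q=2$. Then $R(K_0,Q)\ge3/5$, with equality if and only if $Q=I$.
\end{lemma}

\begin{proof}
Saint-Venant's solution
\begin{equation}\label{cubic}
 u=\frac43-\frac12\|\bx\|^2+\frac{\sqrt2}{12}\,{\rm Re}\,X^3
\end{equation}
satisfies $\Delta u=-2$.
It vanishes on the side $x_1=-\sqrt2$, and by symmetry on all of $\partial K_0$.
From \eqref{trimoment}, $\E_{K_0}[X^3]=8\sqrt2/5$, and so $\E_{K_0}[u]=3/5$.
Hence $T(K_0)/|K_0|=\E_{K_0}\|\nabla u\|^2=6/5$ and $R(K_0,I)=3/5$.

By symmetry, $\E_{K_0}[\nabla u\nabla u^{\top}]=\frac35I$.
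Taking $\zeta=u$ in \eqref{T} therefore gives $R(K_0,Q)\ge3/5$.
If equality holds, then $u$ is a maximizer, and so $\tr(Q\nabla^2u)=-2$ on $K_0$.
This says that $Q$ is orthogonal to the Hessians of ${\rm Re}\,X^3$.
These Hessians span the traceless symmetric matrices, and hence $Q=I$.
\end{proof}

By Lemma~\ref{lem:torsion}, \eqref{cubic} and the Cauchy--Riemann equations, the $W$-score for the orientation of $K_0$ is $\frac{\sqrt2}{12}{\rm Im}\,X^3$.
After a rotation and a dilation, we see that the equilateral triangle with centroid $0$ and a vertex $V\in\mathbb{C}$ has the orientation score
\begin{equation}\label{score}
 S(\bx)=\frac{|V|^2}{3}\,{\rm Im}\,\frac{X^3}{V^3},\qquad \nabla S=\Pi_p(J\bx).
\end{equation}

\section{Moment inequalities for convex shapes}\label{sec:moment}

In this section, $K$ is a standard convex body.
The first inequality is the planar case of the sharp thin-shell inequality for convex bodies of \citet{CK}.
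We include an elementary proof, which also gives the equality case.
It uses the familiar method of counting the crossings of two densities; see, for example, \citet{ENT}.

\begin{lemma}\label{lem:fourth}
We have $\E_K\|\bx\|^4\le32/5$. Equality holds only if $K$ is a triangle.
\end{lemma}

\begin{proof}
Let $\bm{e}$ be a unit vector and let $\phi$ be the density of $\bm{e}^{\top}\bx$.
It is proportional to the length of the chords orthogonal to $\bm{e}$, and so it is concave on its support.
We compare it with the triangular densities $h$ of mean zero and variance one, which increase linearly from zero on $[a,c]$ and decrease linearly to zero on $[c,b]$.
We allow $c=a$ and $c=b$.
By \eqref{trimoment}, all of them have fourth moment $12/5$.

Such an $h$ is non-negative and convex on each of the half-lines $(-\infty,c)$ and $(c,\infty)$.
Hence the set $\{\phi>h\}$ meets each half-line in an interval.
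Denote the endpoints of these intervals by $s_1\le s_2\le c$ and $c\le s_3\le s_4$, putting both endpoints at $c$ if an interval is empty.

First take $c=a$.
Then $\phi\ge h=0$ on $(-\infty,a)$, and so
\[
 (s-a)(s-s_3)(s-s_4)\,(\phi(s)-h(s))\le0
\]
almost everywhere.
The moments of $\phi$ and $h$ agree up to order two.
Integrating, we find that the third moment of $\phi$ is at most that of $h$.
By reflection, it is at least the third moment of the triangular density with $c=b$.
By continuity in $(c-a)/(b-a)$, some $h$ has the same third moment as $\phi$.
For this $h$, we integrate
\[
 (s-s_1)(s-s_2)(s-s_3)(s-s_4)\,(\phi(s)-h(s))\le0
\]
and obtain $\E_K[(\bm{e}^{\top}\bx)^4]\le12/5$, with equality only if $\phi=h$ almost everywhere.
The average of $(\bm{e}^{\top}\bx)^4$ over $\bm{e}$ is $\frac38\|\bx\|^4$, and the inequality follows.

If equality holds, then every marginal of $p_K$ is triangular.
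Suppose that $K$ has four distinct extreme points, and choose $\bm{e}$ so that their projections are distinct.
The two middle projections are interior to the support of $\phi$.
The chord length is the concave upper boundary of $K$ minus the convex lower boundary, and so it is locally affine only where both boundaries are.
Hence $\phi$ is not locally affine at either of these two points, which is impossible for a triangular density.
\end{proof}

The second inequality involves the normals of $K$.
Let $\|\bx\|_K=\inf\{r>0:\bx\in rK\}$ and $K^{\circ}=\{\by:\bx^{\top}\by\le1\text{ for all }\bx\in K\}$.
All but countably many $\bx\in\partial K$ have a unique outer unit normal $\bm{n}$, and at these points we put
\[
 \by=\by(\bx)=\frac{\bm{n}}{\bx^{\top}\bm{n}}=\nabla\|\bx\|_K\ \in\ \partial K^{\circ}.
\]
Thus $\bx^{\top}\by=1$.
We denote the average with respect to the cone measure by
\[
 \langle F\rangle=\frac{1}{2|K|}\int_{\partial K}F(\bx,\by)\,\bx^{\top}\bm{n}\dd s .
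\]
In polar coordinates,
\begin{equation}\label{polar}
 \E_K[F]=2\left\langle\int_0^1F(r\bx)\,r\dd r\right\rangle .
\end{equation}
For a homogeneous polynomial $F(\bx)$ of degree $k$, \eqref{polar} and the divergence theorem give
\begin{equation}\label{identities}
 \langle F\rangle=\frac{k+2}{2}\,\E_K[F],\qquad \langle F\by\rangle=\frac12\,\E_K[\nabla F].
\end{equation}

The use of chords in the next proof is in the spirit of Herglotz's proof of the four-vertex theorem.

\begin{lemma}\label{lem:boundary}
If $Q\succeq0$ and $\tr Q=2$, then
\[
 \left\langle(\bx^{\top}Q\bx)(\by^{\top}Q\by)\right\rangle\le2 .
\]
\end{lemma}

\begin{proof}
We may assume that $K$ is smooth and strictly convex.
Indeed, $K$ is a Hausdorff limit of such bodies, and they can be made standard by affine maps tending to the identity.
By \eqref{polar}, $\langle F\rangle=\E_K[F(\bx/\|\bx\|_K,\nabla\|\bx\|_K)]$.
The functions $\|\cdot\|_K$ are convex and converge locally uniformly, and so their gradients converge boundedly almost everywhere.
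Hence $\langle F\rangle$ converges for every continuous $F$.

First, we reduce the lemma to the positivity of a $2\times2$ matrix.
Put
\[
 \bm{a}(\bx)=(x_1^2-x_2^2,\ 2x_1x_2)^{\top},\qquad M=\left\langle\bm{a}(\bx)\bm{a}(\by)^{\top}\right\rangle .
\]
With $X=x_1+{\rm i}x_2$ and $Y=y_1+{\rm i}y_2$, the vectors $\bm{a}(\bx)$ and $\bm{a}(\by)$ represent $X^2$ and $Y^2$.
We have $\bar XY=1+{\rm i}\sigma$, where $\sigma=x_1y_2-x_2y_1$.
From \eqref{identities}, $\langle x_iy_j\rangle=\delta_{ij}/2$, and so $\langle\sigma\rangle=0$ and $\langle XY\rangle=0$.
Therefore
\begin{align*}
 M_{12}-M_{21}&={\rm Im}\,\langle\bar X^2Y^2\rangle=2\langle\sigma\rangle=0,\\
 \tr M&={\rm Re}\,\langle\bar X^2Y^2\rangle=\langle1-\sigma^2\rangle=2-\langle|X|^2|Y|^2\rangle,\\
 \langle|X|^2Y^2+|Y|^2X^2\rangle&=\langle XY(\bar XY+X\bar Y)\rangle=2\langle XY\rangle=0 .
\end{align*}
We can write $\bx^{\top}Q\bx=\|\bx\|^2+\bm{s}^{\top}\bm{a}(\bx)$ with $\|\bm{s}\|\le1$.
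The last two identities give
\[
 \left\langle(\bx^{\top}Q\bx)(\by^{\top}Q\by)\right\rangle=2-\tr M+\bm{s}^{\top}M\bm{s}.
\]
Thus it suffices to prove that the symmetric matrix $M$ is positive semidefinite.

Rotating $K$ by an angle $\varphi$ conjugates $M$ by the rotation through $2\varphi$.
We may therefore assume that $M$ is diagonal and that $M_{22}$ is its smaller eigenvalue.
Then
\[
 U:=\langle x_1x_2y_1^2\rangle=\langle x_1x_2y_2^2\rangle,
\]
because $M_{21}=0$, and we have to show that $P:=\langle x_1x_2y_1y_2\rangle=M_{22}/4$ is non-negative.
Since $K$ is standard, \eqref{identities} gives $\langle x_1x_2\rangle=0$ and $\langle x_1x_2\by\rangle=0$.
Hence, for affine functions $L,L'$ with gradients $\bm{g},\bm{g}'$,
\begin{equation}\label{LL}
 \langle x_1x_2L(\by)L'(\by)\rangle=(g_1g_1'+g_2g_2')\,U+(g_1g_2'+g_2g_1')\,P .
\end{equation}

Now we choose these functions.
The body $K^{\circ}$ is strictly convex, the map $\bx\mapsto\by(\bx)$ is a homeomorphism from $\partial K$ onto $\partial K^{\circ}$, and $\by(\bx)$ is the unique maximizer of $\by\mapsto\bx^{\top}\by$ on $K^{\circ}$.
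For $j=1,\dots,4$, let $C_j\subset\partial K^{\circ}$ be the image of the part of $\partial K$ in the open $j$-th quadrant.
The line through the endpoints of the arc $C_j$ separates it from the rest of $\partial K^{\circ}$.
So there is an affine function $L_j$ that is positive on $C_j$ and non-positive on $\partial K^{\circ}\setminus C_j$.
Its maximum on $K^{\circ}$ is attained in $C_j$, and therefore $\nabla L_j$ lies in the open $j$-th quadrant.
Checking the four quadrants, we find that
\[
 -x_1x_2L_1(\by)L_3(\by)\ge0,\qquad x_1x_2L_2(\by)L_4(\by)\ge0
\]
on $\partial K$.
For the pair $(L_1,L_3)$, both coefficients in \eqref{LL} are negative.
For the pair $(L_2,L_4)$, the coefficient of $U$ is negative and that of $P$ is positive.
Averaging the two inequalities thus gives
\[
 P+c_1U\ge0,\qquad P-c_2U\ge0
\]
with $c_1,c_2>0$.
Whatever the sign of $U$, one of these implies $P\ge0$.
\end{proof}

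\section{Extremal property of the equilateral triangle}\label{sec:extremal}

Let $K$ be standard, and let $w$ be a positive continuous function on $\partial K^{\circ}$.
We move the supporting lines of $K$ inward by putting
\begin{equation}\label{wulff}
 \delta(\bx)=\min_{\by\in\partial K^{\circ}}\frac{1-\bx^{\top}\by}{w(\by)},\qquad K_\eps=\{\bx:\delta(\bx)\ge\eps\}.
\end{equation}
The function $\delta$ is concave and Lipschitz.
It is positive in the interior of $K$, zero on $\partial K$ and negative outside.
Hence $K_\eps\subset K$ is a convex body for small $\eps>0$.
This is Aleksandrov's variation of a convex body.
\citet{CF} computed the derivative of the torsional rigidity along such variations, but the one-sided estimate \eqref{vc} is enough for us.

\begin{lemma}\label{lem:layer}
For every continuous function $F$ on $\mathbb{R}^2\times\mathbb{R}^2$,
\[
 \lim_{\eps\downarrow0}\frac{1}{\eps|K|}\int_{K\setminus K_\eps}F(\bx,\nabla\delta(\bx))\dd\bx
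 =2\left\langle w(\by)\,F\!\left(\bx,-\frac{\by}{w(\by)}\right)\right\rangle .
\]
\end{lemma}

The proof is given in the Appendix.

\begin{lemma}\label{lem:variation}
Suppose that $(K,Q)$ minimizes $R$, that $K$ is standard and that $\tr Q=2$.
Put $t=T(K,Q)/|K|=2R(K,Q)$ and $q(\bx)=8-\|\bx\|^2$. Then
\begin{equation}\label{key}
 2(6-t)^2\le t\,\left\langle(\bx^{\top}Q\bx)(\by^{\top}Q\by)\right\rangle\,\langle q^2\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta>0$ and take $w(\by)=\by^{\top}Q\by+\eta$ in \eqref{wulff}.
Let $\bv$ be the field of Lemma~\ref{lem:dual}.

First, we bound the energy of $\bv$ in the layer $K\setminus K_\eps$.
By Lemma~\ref{lem:layer}, the centroid of $K_\eps$ is $O(\eps)$ and
\[
 |K_\eps|\,\Sigma_{K_\eps}=|K|\left(I-2\eps\langle w\,\bx\bx^{\top}\rangle+o(\eps)\right).
\]
Substituting this into \eqref{R}, we obtain
\[
 R(K_\eps,Q)=\frac{T(K_\eps,Q)}{2|K|}\left(1+\eps\langle w\,\bx^{\top}Q\bx\rangle+o(\eps)\right).
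\]
The left-hand side is at least $R(K,Q)=t/2$.
Hence $T(K,Q)-T(K_\eps,Q)\le\eps|K|\,t\,\langle w\,\bx^{\top}Q\bx\rangle+o(\eps)$, and \eqref{vc} gives
\begin{equation}\label{energy}
 \limsup_{\eps\downarrow0}\frac{1}{\eps|K|}\int_{K\setminus K_\eps}\|\bv\|^2\dd\bx\le t\,\langle w\,\bx^{\top}Q\bx\rangle .
\end{equation}

Next, we compute a weighted flux of $\bv$ through the layer.
Put $\chi_\eps=\min(1,\delta/\eps)$ on $K$.
The function $q\chi_\eps$ is Lipschitz and vanishes on $\partial K$, and so it belongs to $H_0^1$.
From \eqref{va} and $\nabla q=-2\bx$,
\[
 \frac1\eps\int_{K\setminus K_\eps}q\,\bv^{\top}Q^{1/2}\nabla\delta\dd\bx
 =2\int_Kq\chi_\eps\dd\bx+2\int_K\chi_\eps\,\bv^{\top}Q^{1/2}\bx\dd\bx .
\]
Since $\chi_\eps\to1$ boundedly in the interior of $K$ and $\E_K[q]=6$, it follows from \eqref{vb} that
\begin{equation}\label{flux}
 \lim_{\eps\downarrow0}\frac{1}{\eps|K|}\int_{K\setminus K_\eps}q\,\bv^{\top}Q^{1/2}\nabla\delta\dd\bx=12-2t .
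\end{equation}
Also, by Lemma~\ref{lem:layer},
\begin{equation}\label{weight}
 \lim_{\eps\downarrow0}\frac{1}{\eps|K|}\int_{K\setminus K_\eps}q^2\,\|Q^{1/2}\nabla\delta\|^2\dd\bx
 =2\left\langle q^2\,\frac{\by^{\top}Q\by}{w}\right\rangle\le2\langle q^2\rangle .
\end{equation}
We apply the Cauchy--Schwarz inequality to the integral in \eqref{flux} and use \eqref{energy} and \eqref{weight}.
This yields
\[
 (12-2t)^2\le2t\,\langle w\,\bx^{\top}Q\bx\rangle\,\langle q^2\rangle .
\]
Letting $\eta\to0$ gives \eqref{key}.
\end{proof}

The choice of $q$ comes from the triangle: on $\partial K_0$, the normal derivative of \eqref{cubic} is proportional to $8-\|\bx\|^2$.

\begin{theorem}\label{thm:torsion}
Every convex body $K\subset\mathbb{R}^2$ satisfies
\[
 T(K)\ge\frac{12}{5}\,\frac{I_1I_2}{I_1+I_2},\qquad\text{or equivalently,}\qquad\kappa(p_K)\le\frac25 .
\]
Equality holds if and only if $K$ is an equilateral triangle.
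\end{theorem}

\begin{proof}
By Lemma~\ref{lem:torsion}, both inequalities say that $R(K,I)\ge3/5$.
By Lemma~\ref{lem:exist}, $R$ has a minimizer.
Take any minimizer $(K,Q)$, and use \eqref{invariance} to make $K$ standard and $\tr Q=2$.
Put $t=2R(K,Q)$.
Lemma~\ref{lem:triangle} shows that $0\le t\le6/5$.
From \eqref{identities},
\[
 \langle q^2\rangle=64-16\cdot4+3\,\E_K\|\bx\|^4=3\,\E_K\|\bx\|^4 .
\]
Thus Lemmas~\ref{lem:variation}, \ref{lem:boundary} and \ref{lem:fourth} give
\[
 \left(\frac{24}{5}\right)^2\le(6-t)^2\le3t\,\E_K\|\bx\|^4\le3\cdot\frac65\cdot\frac{32}{5}=\left(\frac{24}{5}\right)^2 .
\]
Hence $t=6/5$ and $\E_K\|\bx\|^4=32/5$.
The first equality shows that the minimum of $R$ is $3/5$.
The second shows that $K$ is a triangle, which we may take to be $K_0$ by \eqref{invariance}.
Then $Q=I$ by Lemma~\ref{lem:triangle}.

We have shown that the minimizers of $R$ are exactly the pairs $(LK_0+\bm{b},\lambda LL^{\top})$.
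The second entry can be equal to $I$ if and only if $L$ is a multiple of an orthogonal matrix.
This gives the equality case.
\end{proof}

In particular, $T(K)\ge\frac65\min(I_1,I_2)$, which is again an equality for the equilateral triangle.
This is a sharp comparison between the torsional rigidity of a convex rod and the moment of inertia that governs its bending in the weakest direction.

\section{Orientation information and robustness}\label{sec:robust}

We call a waveform $f$ \emph{convex} if each level set $\{f>s\}$, $s>0$, of positive area is convex and the uniform distribution on it has mean zero and scalar covariance.
The following waveforms are convex.
\begin{enumerate}
\item The uniform density on a standard convex body.
\item Every waveform $g(\|\bz\|_K)$, where $g$ is non-increasing and $K$ is a convex body with the origin in its interior.
Its level sets are dilates of $K$.
So the mean and the second moment matrix of $f$ are positive multiples of those of $p_K$.
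\item Every log-concave waveform with a rotational symmetry of order at least three.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $f$ be a convex waveform. At every parameter value, in the notation of \eqref{decomp},
\[
 0\ \le\ G_W(\dot{\bm{\theta}})-\|\dot{\bmu}\|^2-\tr(A\Sigma A)\ \le\ \frac25\,\omega^2\tr\Sigma .
\]
For $\omega\ne0$, the lower bound is attained if and only if $f$ is spherically symmetric, and the upper bound is attained if and only if $p(\cdot,\bm{\theta})$ is uniform on an equilateral triangle.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:info}, it remains to prove $\kappa(p)\le2/5$ and to find the equality case.
We may assume that $\bmu=0$.
Let $K_s$ be the closure of $\{p>s\}$.
Then $p=\int p_{K_s}\,\pi({\rm d}s)$, where $\pi({\rm d}s)=|\{p>s\}|\dd s$ is a probability measure.
For $\pi$-almost every $s$, the set $K_s$ is a convex body with centroid $0$ and covariance $c_s\Sigma$, and $\int c_s\,\pi({\rm d}s)=1$.
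For every test function $\psi$, the Pythagorean theorem gives
\begin{equation}\label{mixture}
 \E\|J\bx-\nabla\psi\|^2=\int\tau(p_{K_s})\,\pi({\rm d}s)+\int\E_{K_s}\|\Pi_{p_{K_s}}(J\bx)-\nabla\psi\|^2\,\pi({\rm d}s).
\end{equation}
By Theorem~\ref{thm:torsion}, $\tau(p_{K_s})\tr(\Sigma^{-1})\ge\frac{12}{5}c_s$.
Hence $\tau(p)\tr(\Sigma^{-1})\ge12/5$, which is $\kappa(p)\le2/5$.

Suppose that equality holds.
Then $\pi$-almost every $K_s$ is an equilateral triangle, and the last integral in \eqref{mixture} tends to zero along a minimizing sequence $\psi_k$.
Along a subsequence, $\nabla\psi_k\to\nabla S_s$ in $L^2(K_s)$ for $\pi$-almost every $s$, where $S_s$ is the cubic \eqref{score} of $K_s$.
Any two of these triangles share a neighborhood of the origin, and so the cubics coincide.
The coefficient $|V|^2/V^3$ determines $V^3$, and hence the triangle.
Thus $p$ is uniform on one equilateral triangle.
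The converse is part of Theorem~\ref{thm:torsion}.
\end{proof}

We now apply the theorem to the densities $p_\alpha$ of Section~\ref{sec:info}, which have the same mean and covariance and differ only in orientation.
For a statistic $\hat\alpha(\bx_1,\dots,\bx_n)$ of independent observations, the Wasserstein variance is
\[
 {\rm Var}^{W}[\hat\alpha]=\sum_{i=1}^n\E\|\nabla_{\bx_i}\hat\alpha\|^2 .
\]
It measures how much $\hat\alpha$ is disturbed by small additive noise \citep{AM,GJS}.
We write $D_W$ for the squared $L^2$-Wasserstein distance.

\begin{corollary}\label{cor}
Let $f$ be a convex waveform.
\begin{enumerate}
\item[(i)] Let $\hat\alpha$ be a $C^1$ statistic with bounded gradient such that $\frac{{\rm d}}{{\rm d}\alpha}\E_\alpha[\hat\alpha]=1$ at $\alpha=0$. Then, at $\alpha=0$,
\[
 {\rm Var}^{W}[\hat\alpha]\ge\frac{5}{2n\tr\Sigma}.
\]
\item[(ii)] For every angle $\alpha$, we have $D_W[p_0,p_\alpha]\le\frac25\,\alpha^2\tr\Sigma$.
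\end{enumerate}
Neither constant can be improved.
\end{corollary}

\begin{proof}
For (i), we repeat the proof of the Wasserstein--Cram\'er--Rao inequality \citep{LZ}.
As a function of $\bx_i$, the field $\nabla_{\bx_i}\hat\alpha$ belongs to $\mathcal{G}_p$. Hence
\[
 1=\sum_{i=1}^n\E\left[\br(\bx_i)^{\top}\nabla_{\bx_i}\hat\alpha\right]
 =\sum_{i=1}^n\E\left[(\Pi_p\br)(\bx_i)^{\top}\nabla_{\bx_i}\hat\alpha\right]
 \le\left(n\,\kappa(p)\tr\Sigma\cdot{\rm Var}^{W}[\hat\alpha]\right)^{1/2},
\]
and $\kappa(p)\le2/5$.
For $p=p_{K_0}$, equality holds for $\hat\alpha=\frac{5}{4n}\sum_iS(\bx_i)$, where $S$ is the cubic \eqref{score}, cut off outside a large disk.

For (ii), we use the following fact \citep[Theorem~8.3.1 and Proposition~8.4.5]{AGS}.
Suppose that a weakly continuous curve of distributions with finite second moments solves the continuity equation with a velocity field whose $L^2$ norm is integrable in time.
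Then the curve is absolutely continuous in the Wasserstein distance, and its speed at almost every time is the $L^2$ norm of the projected velocity field.
The curve $p_\alpha$ has the velocity field $\br$.
So its squared speed is $\kappa(p_\alpha)\tr\Sigma\le\frac25\tr\Sigma$ almost everywhere, and (ii) follows.
For $p_0=p_{K_0}$, the divergence $D_W[p_\alpha,p_\beta]$ depends only on $\beta-\alpha$.
The speed formula therefore holds at every angle, and $D_W[p_0,p_\alpha]/\alpha^2\to\frac25\tr\Sigma$ as $\alpha\to0$.
\end{proof}

Finally, we show that the hypothesis on the waveform can neither be dropped nor be replaced by log-concavity.

\begin{proposition}\label{prop:examples}
The supremum of $\kappa$ over uniform distributions on star-shaped sets is $1$.
Its supremum over log-concave distributions is at least $1/2$.
\end{proposition}

\begin{proof}
Let $p$ be uniform on the cross $([-1,1]\times[-\eps,\eps])\cup([-\eps,\eps]\times[-1,1])$, and put
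\[
 \psi(\bx)=x_1x_2\,\frac{x_1^2-x_2^2}{\|\bx\|^2}.
\]
The field $J\bx-\nabla\psi$ is Lipschitz and vanishes on both axes.
Hence $\tau(p)=O(\eps^2)$.
Since $\Sigma\to I/6$ as $\eps\to0$, we have $\kappa(p)\to1$.

Next, let $E_1,E_2$ be independent standard exponential variables, and let $p$ be the density of $\bx=(E_1-E_2,\ \eps(E_1+E_2))^{\top}$.
It is log-concave, and $\Sigma={\rm diag}(2,2\eps^2)$.
We have $x_2=\eps(|x_1|+E_3)$, where $E_3=2\min(E_1,E_2)$ has mean one and variance one.
For $\psi=x_1x_2-\eps x_1|x_1|-2\eps x_1$,
\[
 J\bx-\nabla\psi=(-2\eps(E_3-1),\ 0)^{\top}.
\]
Thus $\tau(p)\le4\eps^2$, and \eqref{kappa} gives $\kappa(p)\ge(1-\eps^2)/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

In the planar affine deformation model, the shape affects the $W$-information only through the orientation information $\kappa$.
For convex waveforms, the sharp bounds are $0\le\kappa\le2/5$.
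The elliptical distributions studied in \citep{AM} attain the lower bound, and the uniform distributions on equilateral triangles are the only ones that attain the upper bound.
The $W$-scores are explicit in both cases: they are quadratic in the first, and one harmonic cubic is added in the second.

Three questions remain open.
The first is the sharp constant for all log-concave waveforms in the plane.
Proposition~\ref{prop:examples} shows that it is at least $1/2$, and we do not know whether it equals $1/2$.
The second is the extremal shape among centrally symmetric convex bodies, for which the square is the natural candidate.
The third is the corresponding problem in dimension $d\ge3$, where the orientation information is a quadratic form on the skew-symmetric matrices.
Our proof does not extend to that case, because both the stress function in Lemma~\ref{lem:torsion} and the counting of sign changes in Lemma~\ref{lem:boundary} are specific to the plane.

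\appendix

\section{Proof of Lemma~\ref{lem:layer}}

Let $\bx\in\partial K$ have a unique normal, and put $\by=\by(\bx)$.
Then $\by$ is the unique minimizer in \eqref{wulff}.
The superdifferential of $\delta$ at a point is the convex hull of the gradients of the affine functions that attain the minimum there.
Hence $\delta$ is differentiable at $\bx$, with $\nabla\delta(\bx)=-\by/w(\by)$.
Since $\delta$ is concave, $\nabla\delta(\bx')\to\nabla\delta(\bx)$ as $\bx'\to\bx$ through points of differentiability.

The function $r\mapsto\delta(r\bx)$ is concave on $[0,1]$.
It vanishes at $r=1$, where its derivative is $-1/w(\by)$, and it is at least $(1-r)/\max w$.
For $\eps<1/\max w$, the set of $r\in[0,1]$ with $r\bx\notin K_\eps$ is therefore an interval $(r_\eps(\bx),1]$, and
\[
 \frac{1-r_\eps(\bx)}{\eps}\le\max w,\qquad \lim_{\eps\downarrow0}\frac{1-r_\eps(\bx)}{\eps}=w(\by).
\]
By Fubini's theorem, for almost every $\bx\in\partial K$ the gradient $\nabla\delta(r\bx)$ exists for almost every $r$.
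From \eqref{polar},
\[
 \frac{1}{\eps|K|}\int_{K\setminus K_\eps}F(\bx,\nabla\delta(\bx))\dd\bx
 =2\left\langle\frac1\eps\int_{r_\eps(\bx)}^1F(r\bx,\nabla\delta(r\bx))\,r\dd r\right\rangle .
\]
The expression inside the brackets is uniformly bounded, because $\delta$ is Lipschitz.
It converges to $w(\by)F(\bx,-\by/w(\by))$ for almost every $\bx\in\partial K$.
The lemma follows by dominated convergence. \qed

\end{document}
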